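\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator{\OPT}{OPT}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bfs}{\mathbf{s}}

\begin{document}

\title{\bf A Short Proof of the Optimal Ratio of Rank Lotteries\\ for Unit-Interval Covering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A rank lottery for unit-interval covering draws a rank independently of the reports and covers the interval of the agent with that rank. Voudouris (2026) proved that, for $n\ge2$ agents, the best approximation of the social cost achievable by such a lottery is $\frac32-\frac{1}{2\lfloor n/2\rfloor}$. That proof reduces arbitrary profiles to extremal ones by randomized rounding, and then analyzes blocks of ranks according to the residue of $n$ modulo $4$. We give a short direct proof. The triangle inequality and a summation by parts give the exact ratio of every rank lottery, and a single quadratic identity then yields matching upper and lower bounds for all $n\ge2$. We also recover Voudouris's block formula and the optimality of all four of his central lotteries.
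\end{abstract}

\medskip
\noindent\textbf{Keywords:} interval covering; rank lottery; approximation ratio; mechanism design without money

\section{Introduction}\label{sec:intro}
Deligkas et al.~\cite{deligkas2024} initiated the study of truthful interval covering, a problem in approximate mechanism design without money~\cite{procaccia2013}. Each of $n$ agents reports a unit interval, such as the hour in which she needs a service. A mechanism chooses one unit interval in which to provide the service, and the social cost is the total length that the agents miss. Choosing the interval of a fixed rank is strategyproof, as in other single-peaked settings~\cite{moulin1980}, and so is choosing the rank by a fixed lottery.

Deligkas et al.\ showed that one such lottery, {\sc Uniform-Statistic}, has approximation ratio at most $5/3$, and that none beats $3/2-o(1)$. Voudouris~\cite{voudouris2026} determined the optimal ratio of rank lotteries for every $n\ge2$ to be
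\[
\frac32-\frac{1}{2\lfloor n/2\rfloor}.
\]
His proof, the only earlier one we know of, rounds a profile to a randomly shifted grid, fixes a suitable shift, and spreads the agents apart. This expresses the ratio of a lottery as a maximum over all blocks of consecutive ranks. He then gives a lottery for each residue of $n$ modulo $4$ and bounds its block values in three cases. The calculation is written out for multiples of $4$, the values $n=2,3$ are treated separately, and the lower bound is obtained by reference to a construction in~\cite{deligkas2024}.

We prove the same theorem in two short steps. The first (Theorem~\ref{thm:tail}) works on the given profile, with no rounding and no extremal reduction. The distance between two agents is at most the amount by which the left one lies to the left of the optimum, plus the amount by which the right one lies to its right. Summing this inequality separates the two sides of the optimum, and shows that the ratio of a lottery is determined by a simple expression in its tail probabilities. The second step (Theorem~\ref{thm:optimal}) compares these tails with one linear function. The resulting quadratic is non-negative at the integers, which gives the upper bound, and its roots give the lower bound. One lottery and one calculation cover every $n\ge2$.

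These two steps are the whole proof. In brief corollaries and an example we recover the other conclusions of~\cite{voudouris2026} on the ratios of rank lotteries. We do not revisit its separate lower bound for general universally strategyproof mechanisms.

Several ingredients come from earlier work. The pairwise form of the expected cost and the central lotteries are from~\cite{voudouris2026}, and our quadratic identity extends a factorization used there for multiples of $4$. The hard profiles, with one cluster and otherwise isolated agents, go back to~\cite{deligkas2024}, as does their use for the lower bound. Applying the triangle inequality through the optimum is the standard way to analyze random dictatorship (see, e.g.,~\cite{alon2009}). Our observation is that a one-sided form of that argument is already exact for every rank lottery.

\section{Model and rank lotteries}\label{sec:model}
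A {\em profile} $\bfs=(s_1,\ldots,s_n)$ lists the left endpoints of the unit intervals of $n\ge2$ agents, indexed by {\em rank} so that $s_1\le\cdots\le s_n$. Choosing $[y,y+1]$ leaves a part of length
\[
d(s_i,y)=\min\{1,|s_i-y|\}
\]
of the $i$-th interval uncovered. Since $t\mapsto\min\{1,t\}$ is non-decreasing and subadditive on $[0,\infty)$, the function $d$ satisfies the triangle inequality. The {\em social cost} of $y$ is $\SC(y;\bfs)=\sum_i d(s_i,y)$, and $\OPT(\bfs)$ is its minimum over $y\in\R$. This minimum is positive unless all $s_i$ are equal.

\paragraph{Rank lotteries}
Given a probability vector $p=(p_1,\ldots,p_n)$, the {\em rank lottery} $M_p$ draws $r$ with probability $p_r$ and returns $y=s_r$. No agent gains by misreporting, even if she knows $r$: an agent who is not at $s_r$ can only push the output away from herself. Thus $M_p$ is {\em universally strategyproof}~\cite{deligkas2024}. Grouping terms by pairs of agents, as in~\cite{voudouris2026}, its expected social cost is
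\begin{equation}\label{eq:pairs}
\SC_p(\bfs)=\sum_{r}p_r\sum_{i}d(s_i,s_r)=\sum_{i<j}(p_i+p_j)\,d(s_i,s_j).
\end{equation}
Its {\em approximation ratio} $\rho(M_p)$ is the supremum of $\SC_p(\bfs)/\OPT(\bfs)$ over profiles with $\OPT(\bfs)>0$. The {\em tails} of $p$ are the probabilities of the first $k$ and of the last $k$ ranks,
\[
P_k=p_1+\cdots+p_k,\qquad Q_k=p_{n-k+1}+\cdots+p_n.
\]
Reflecting the line reverses the ranks and exchanges the roles of $P_k$ and $Q_k$.

\section{Exact approximation formula}\label{sec:formula}
We begin by computing the ratio of an arbitrary rank lottery from its tails.

\begin{theorem}[Tail formula]\label{thm:tail}
For every $n\ge2$ and every probability vector $p$,
\begin{equation}\label{eq:tail}
\rho(M_p)=1+\max_{1\le k\le n-1}\frac{n-1-k}{k}\,\max\{P_k,Q_k\}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\lambda\ge1$ be the right-hand side of~\eqref{eq:tail}. For $1\le k\le n$, consider the pairs $i<j$ with $i\le k$. Each of the first $k$ ranks belongs to $n-1$ of them, and every other rank belongs to $k$ of them. Their total weight is therefore
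\[
W_k:=\sum_{i<j,\ i\le k}(p_i+p_j)=(n-1)P_k+k(1-P_k)=k+(n-1-k)P_k.
\]
We have $W_k\le\lambda k$, by the definition of $\lambda$ for $k<n$, and because $W_n=n-1$.

\emph{Upper bound.}
Take any profile, translated so that $0$ is an optimal location. Split the cost of each agent at $0$ into a left part and a right part,
\[
a_i=d(\min\{s_i,0\},0),\qquad b_i=d(0,\max\{s_i,0\}),
\]
so that $\OPT(\bfs)=\sum_i a_i+\sum_i b_i$. For $i<j$, the segment $[s_i,s_j]$ lies inside $[\min\{s_i,0\},\max\{s_j,0\}]$. The triangle inequality through $0$ hence gives
\begin{equation}\label{eq:split}
d(s_i,s_j)\le a_i+b_j.
\end{equation}
Set $a_{n+1}=0$. The differences $a_k-a_{k+1}$ are non-negative, as the profile is sorted. Writing $a_i=\sum_{k=i}^n(a_k-a_{k+1})$, we get
\[
\sum_{i<j}(p_i+p_j)\,a_i
=\sum_{k=1}^n(a_k-a_{k+1})\,W_k
\le\lambda\sum_{k=1}^n(a_k-a_{k+1})\,k
=\lambda\sum_{i=1}^n a_i.
\]
By reflection, $\sum_{i<j}(p_i+p_j)\,b_j\le\lambda\sum_j b_j$. Adding the two bounds and using~\eqref{eq:pairs} and~\eqref{eq:split} yields $\SC_p(\bfs)\le\lambda\cdot\OPT(\bfs)$.

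\emph{Matching instances.}
For $1\le k\le n-1$, the profile $(-k,\ldots,-1,0,\ldots,0)$ has expected cost $W_k$ by~\eqref{eq:pairs}. Its optimal cost is positive and at most $k$, the cost of location $0$. Thus $\rho(M_p)\ge W_k/k=1+\frac{n-1-k}{k}P_k$, and the reflected profile gives the same bound with $Q_k$.
\end{proof}

The characterization in~\cite{voudouris2026} follows by evaluating the profiles used there. We will not need it later.

\begin{corollary}[Block formula~\cite{voudouris2026}]\label{cor:block}
For a non-empty proper block $B$ of consecutive ranks, let
\[
\Phi_p(B)=1+\frac{|B|-1}{n-|B|}\sum_{r\notin B}p_r.
\]
Then $\rho(M_p)=\max_B\Phi_p(B)$. Each $\Phi_p(B)$ equals $\SC_p(\bfs)/\OPT(\bfs)$ for a profile $\bfs$ that has the ranks in $B$ at $0$ and the other ranks at distinct non-zero even integers.
\end{corollary}

\begin{proof}
In such a profile, any location is at distance less than $1$ from at most one occupied point, and hence from at most $|B|$ agents. So $\OPT(\bfs)=n-|B|$, attained at $0$. Drawing a rank in $B$ is optimal, while drawing any other rank costs $|B|-1$ more. The ratio is thus $\Phi_p(B)$, and $\rho(M_p)\ge\max_B\Phi_p(B)$. Equality holds because~\eqref{eq:tail} is the maximum of $\Phi_p$ over the blocks $\{k+1,\ldots,n\}$ and $\{1,\ldots,n-k\}$.
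\end{proof}

\section{Optimal rank lotteries}\label{sec:optimal}
Before minimizing~\eqref{eq:tail}, we read off from it two results of~\cite{voudouris2026}.

\begin{example}[{\sc Uniform-Statistic}]
Let $n=6q$ and let $p$ be uniform on $\{2q,3q,4q\}$. Here $Q_k\le P_k$, and $(n-1-k)/k$ decreases in $k$, so only the three points where $P_k$ jumps matter. They give $\frac53-\frac1{6q}$, $\frac53-\frac2{9q}$ and $\frac32-\frac1{4q}$. The first is the largest, and so $\rho(M_p)=\frac53-\frac1n$.
\end{example}

\begin{corollary}[Two and three agents~\cite{voudouris2026}]
If $n=2$, all rank lotteries have ratio $1$. If $n=3$, the ratio is $1$ exactly for the median rule $p=(0,1,0)$.
\end{corollary}

\begin{proof}
Formula~\eqref{eq:tail} evaluates to $1$ for $n=2$, and to $1+\max\{p_1,p_3\}$ for $n=3$.
\end{proof}

We now prove the main theorem, using only Theorem~\ref{thm:tail}.

\begin{theorem}[Optimal ratio]\label{thm:optimal}
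Let $n\ge2$ and $m=\lfloor n/2\rfloor$. Then
\[
\min_p\rho(M_p)=\frac32-\frac1{2m}.
\]
The minimum is attained by drawing $X$ uniformly from the real interval $\left[\frac{n-m}2,\frac{n+m}2\right]$ and selecting rank $\lceil X\rceil$.
\end{theorem}

\begin{proof}
Put $\varepsilon=\frac{m-1}{2m}$, so that the claimed value is $1+\varepsilon$, and let $F(k)=\frac{m+2k-n}{2m}$. Expanding both sides verifies the identity
\begin{equation}\label{eq:identity}
\varepsilon k-(n-1-k)F(k)=\frac{(2k-n+1)(k-n+m)}{2m}.
\end{equation}
This quadratic has roots $(n-1)/2$ and $n-m=\lceil n/2\rceil$. No integer lies strictly between them, and $m$ is one of them. Hence~\eqref{eq:identity} is non-negative at every integer $k$, and zero for $k\in\{m,n-m\}$.

\emph{Upper bound.}
Since $X$ is symmetric about $n/2$, the stated lottery has $P_k=Q_k=\Pr[X\le k]$, which is $F(k)$ clipped to $[0,1]$. So $P_k=0$ or $P_k\le F(k)$, and either way $(n-1-k)P_k\le\varepsilon k$ for $1\le k\le n-1$. By Theorem~\ref{thm:tail}, the ratio is at most $1+\varepsilon$.

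\emph{Lower bound.}
Every $p$ satisfies $P_m+Q_{n-m}=1=F(m)+F(n-m)$. Thus $\max\{P_k,Q_k\}\ge F(k)$ for some $k\in\{m,n-m\}$. For this $k$, Theorem~\ref{thm:tail} and~\eqref{eq:identity} give
\[
\rho(M_p)\ge1+\frac{n-1-k}{k}F(k)=1+\varepsilon.\qedhere
\]
\end{proof}

The statement in~\cite{voudouris2026} also names particular optimal lotteries, which we list in Table~\ref{tab:lotteries}. Three of them are the lottery of Theorem~\ref{thm:optimal}, and the fourth is slightly narrower.

\begin{table}[ht]
\centering
\caption{The central lotteries of~\cite{voudouris2026}, for $q\ge1$. Here $U[a,b]$ is uniform on the ranks $a,\ldots,b$.}
\label{tab:lotteries}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
$n$ & Lottery & Law of $\lceil X\rceil$ for $X$ uniform on \\
\midrule
$4q$ & $U[q+1,3q]$ & $[q,\,3q]$ \\
$4q+1$ & $\frac12U[q+1,3q]+\frac12U[q+2,3q+1]$ & $[q+\frac12,\,3q+\frac12]$ \\
$4q+2$ & $U[q+2,3q+1]$ & $[q+1,\,3q+1]$ \\
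$4q+3$ & $U[q+2,3q+2]$ & $[q+1,\,3q+2]$ \\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}[Central lotteries~\cite{voudouris2026}]
For every $n\ge4$, the lottery in Table~\ref{tab:lotteries} is an optimal rank lottery.
\end{corollary}

\begin{proof}
Each interval in the last column is centered at $n/2$. Unless $n=4q+2$, its length is $m$ and Theorem~\ref{thm:optimal} applies. For $n=4q+2=2m$, its length is $m-1$. Writing $k=m+j$, both tails then equal $\frac12+\frac{j}{m-1}$ clipped to $[0,1]$. The upper-bound argument above goes through with~\eqref{eq:identity} replaced by
\[
\varepsilon k-(n-1-k)\left(\frac12+\frac{j}{m-1}\right)=\frac{j^2}{m-1}-\frac{j}{2m},
\]
which is non-negative because $j^2\ge|j|$ for every integer $j$.
\end{proof}

\section{Open questions}\label{sec:open}
The upper bound in Theorem~\ref{thm:tail} uses only that the cost is a non-decreasing subadditive function of the distance that vanishes at $0$. The lottery of Theorem~\ref{thm:optimal} therefore keeps its guarantee under any such cost shared by all agents, although it need not remain optimal. One may ask for the best rank lottery for a given cost of this kind. For interval covering itself, our argument relies on the probabilities being attached to ranks, and so it does not address the question, raised in~\cite{voudouris2026}, of whether other strategyproof randomized mechanisms do better. For four agents and universal strategyproofness, that paper places the optimal ratio between $9/8$ and $5/4$.

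\end{document}
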